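\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\xs}{x^\star}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{More Estimates Allow Smaller Bootstrap Samples:\\
A Sharp Trade-off for Bagging in Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bagging in sparse regression averages $K$ solutions of $\ell_1$ minimization,
each computed from $L$ of the $m$ measurements. Liu, Chin and Tran bounded its
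error under the assumption that every bootstrap matrix has the restricted
isometry property (RIP). We show that averaging makes this assumption
unnecessary when the entries of the sensing matrix are bounded. If the full
matrix has the RIP of order $2s$ and coherence $\mu$, their bound holds as soon as
\[
L\gtrsim \mu s\Big(\log\frac{\mu nK}{\eta}+\frac{\log(2\mu s)\log(2n/s)}{K}\Big),
\]
where $n$ is the dimension and $\eta$ is the added failure probability. Thus
about $\log(2\mu s)$ estimates reduce the sample size to order
$\mu s\log(\mu n)$, at which the bootstrap matrices can have sparse null vectors.

For $2\le\mu\le s$, a Walsh--Hadamard example shows that this condition is
necessary, up to a constant, for any guarantee that covers all $\ell_1$
minimizers. We also replace the noise term by one that is smaller by a factor up
to $\sqrt{m/L}$, and we enlarge the exponent of the tail bound by a factor of
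at least $L/4$.
\end{abstract}

\section{Introduction}

Sparse regression seeks a sparse or nearly sparse vector $\xs\in\R^n$ from
measurements $y=A\xs+z$, where $A\in\R^{m\times n}$ is known and $z$ is noise.
The usual estimators are $\ell_1$ minimization and the Lasso. Bagging
\cite{breiman} runs such an estimator on several bootstrap samples of the
measurements and returns the average $x^B$.

Liu, Chin and Tran \cite{lct,jobs} let the size of the bootstrap samples vary
and proved the following. Let $\mathbf e$ be the error of the best $s$-sparse
approximation of $\xs$. If all bootstrap matrices have RIP constant
$\delta_{2s}\le\delta<\sqrt2-1$, then
\begin{equation}\label{eq:old}
\|x^B-\xs\|_2\le \mathcal C_0\,s^{-1/2}\|\mathbf e\|_1
+\mathcal C_1\big(\sqrt{L/m}\,\|z\|_2+\tau\big),
\end{equation}
where $\mathcal C_0,\mathcal C_1$ are the constants of Cand\`es \cite{candes}.
Their bound on the failure probability is
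$\exp(-2K\tau^4/(L^2\|z\|_\infty^4))$ when $\mathbf e=0$, and is larger
otherwise. Averaging enters their proof only through Jensen's inequality. Each
estimate must therefore be accurate by itself, and $K$ affects only the
confidence level.

The cost of their hypothesis is now well understood. For systems of coherence
$\mu$, order $\mu s\log^2(2\mu s)\log n$ random rows give the RIP
\cite{hr,bdjr}. Burstein, Iosevich and Krause \cite{bik} recently reduced this
to order $s\log(2s)\log(2n/s)$ for unitary matrices with entries of equal
modulus. For Hadamard matrices that order is necessary \cite{blasiok}, so no
argument based on the RIP of the bootstrap matrices can go lower. The RIPless
theory of Cand\`es and Plan \cite{cp} needs only order $\mu s\log n$ isotropic
rows, but its error bound carries an extra polylogarithmic factor. Kueng and
Gross \cite{kg} treat exact recovery from anisotropic rows. For Bagging itself,
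the exact risk is known for Gaussian designs in the proportional limit
\cite{koriyama}. That analysis does not cover a fixed matrix and fixed noise.

As in \cite{lct}, \textbf{$L$ is the size of a bootstrap sample, $m$ is the
number of measurements, and $K$ is the number of estimates}.
\emph{(i)} We bound the error of Bagging under assumptions on the full matrix
only. The bound holds at the RIPless sample size, and the logarithmic loss is
confined to a term that decays like $(KL)^{-1/2}$. Once this term is small,
\eqref{eq:old} holds with its original constants.
\emph{(ii)} We sharpen the noise term and the tail bound, both in this setting
and under the hypothesis of \cite{lct}.
\emph{(iii)} We show that the resulting trade-off between $L$ and $K$ is sharp.

The main point is the dependence on $K$. It comes from the fact that each
bootstrap sample is independent of the sum of the earlier errors. The sample
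then has to control one fixed direction, which is cheaper than controlling all
sparse directions. Aggregation is known to remove a logarithm in PAC learning
as well \cite{hanneke,larsen}.

\section{Method: Bagging in Sparse Regression}

The data $A,\xs,z$ are deterministic, and $1\le s\le n/2$. First, draw
independent bootstrap samples $I_1,\dots,I_K$, each a list of $L$ independent
uniform indices from $\{1,\dots,m\}$. We write $I$ for a generic sample and
$A[I]$ for the corresponding rows, with repetitions. Second, solve
\begin{equation}\label{eq:bp}
x_j\in\argmin_x\big\{\|x\|_1:\ \|y[I_j]-A[I_j]x\|_2\le\epsilon_j\big\},
\qquad \epsilon_j=\|z[I_j]\|_2 .
\end{equation}
This is the program analyzed in \cite{lct}. Ties are broken by any rule that
depends only on $(I_j,y[I_j])$. Third, return
\[
x^B=\frac1K\sum_{j=1}^Kx_j .
\]
The penalized Lasso is treated in Theorem~\ref{th:lasso}.

We keep the scaling of \cite{lct}, in which $A[I]$ is the matrix meant to be
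nearly isometric. The normalized full matrix is then
\[
B=\sqrt{L/m}\,A,\qquad\text{so that}\qquad \E\|A[I]h\|_2^2=\|Bh\|_2^2 .
\]
The \emph{coherence} is any number $\mu\ge1$ with
$\max_{i,l}B_{il}^2\le\mu/m$.

Let $S$ index $s$ largest entries of $\xs$ in modulus. We write $h_T$ for $h$
with its entries outside $T$ set to zero, so $\mathbf e=\xs_{S^c}$. Put
\[
E=\frac{\|\mathbf e\|_1}{\sqrt s},\qquad
N(h)=\frac{\|h_{S^c}\|_1}{\sqrt s},\qquad
G(h)=\frac{\|\xs+h\|_1-\|\xs\|_1}{\sqrt s},\qquad
v^\star=-\frac{\operatorname{sgn}(\xs_S)}{\sqrt s}.
\]
Use $|\xs_l+h_l|\ge|\xs_l|+\operatorname{sgn}(\xs_l)h_l$ on $S$ and
$|\xs_l+h_l|\ge|h_l|-|\xs_l|$ off $S$. This gives, for every $h$,
\begin{equation}\label{eq:cone}
N(h)\le G(h)+2E+\ip{v^\star}{h}.
\end{equation}

\section{Preliminaries}

The facts in this section are standard. We include short proofs to fix the
constants.

\subsection{Restricted Isometry and Null Space Properties}

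\begin{definition}[RIP]
The constant $\delta_k(\Phi)$ is the least $\delta$ such that
$\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $k$-sparse $v$.
\end{definition}

For $\delta<1/\sqrt2$ set $\rho=\delta/\sqrt{1-\delta^2}<1$ and
$\kappa=(1-\delta)^{-1/2}<2$. The next proof combines the polytope argument of
Cai and Zhang \cite{cz} with a computation from \cite[Ch.~6]{fr}.

\begin{lemma}[Robust null space property]\label{lem:nsp}
If $\delta_{2s}(\Phi)\le\delta<1/\sqrt2$, then for all $h$ and all $|T|\le s$,
\[
\|h_T\|_2\le\rho s^{-1/2}\|h_{T^c}\|_1+\kappa\|\Phi h\|_2 .
\]
\end{lemma}

\begin{proof}
We may assume $\gamma=\|h_{T^c}\|_1/s>0$. Let $T'$ be the set of $l\notin T$
with $|h_l|>\gamma$, so $k=|T'|<s$. Put $g=h_{T\cup T'}$, which we may assume
is nonzero. The vector $h-g$ has $\ell_\infty$ norm at most $\gamma$ and
$\ell_1$ norm at most $(s-k)\gamma$. The vertices of the polytope defined by
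these two bounds are $(s-k)$-sparse. Hence $h-g$ is a convex combination of
$(s-k)$-sparse vectors $u$, supported off $T\cup T'$, with
$\|u\|_2\le\gamma\sqrt s$.

Write $\|\Phi g\|_2^2=(1+\zeta)\|g\|_2^2$, where $|\zeta|\le\delta$. On the
joint support of $g$ and $u$, the matrix $\Phi^\top\Phi-\mathrm{Id}$ has norm at
most $\delta$. Since $u\perp g$, Pythagoras' theorem gives
$|\ip{\Phi g}{\Phi u}|\le\sqrt{\delta^2-\zeta^2}\,\|g\|_2\|u\|_2$. Expanding
$\|\Phi g\|_2^2=\ip{\Phi g}{\Phi h}-\ip{\Phi g}{\Phi(h-g)}$, we obtain
\[
(1+\zeta)\|g\|_2\le\sqrt{1+\zeta}\,\|\Phi h\|_2+\sqrt{\delta^2-\zeta^2}\,\gamma\sqrt s .
\]
Finally, $\sqrt{\delta^2-\zeta^2}\le\rho(1+\zeta)$, because this is equivalent
to $(\delta^2+\zeta)^2\ge0$.
\end{proof}

\subsection{Noisy Recovery Bounds}

\begin{lemma}\label{lem:rec}
Let $\delta_{2s}(\Phi)\le\delta<1/\sqrt2$.
\begin{enumerate}
\item[(a)] For all $h$,
$\max\{\|h\|_2,\,s^{-1/2}\|h\|_1\}\le2\|\Phi h\|_2+2N(h)$.
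\item[(b)] If $G(h)\le2g$ with $g\ge0$, then
$\|h\|_2\le\frac{\sqrt2}{1-\rho}\big((1+\rho)(E+g)+\kappa\|\Phi h\|_2\big)$.
\item[(c)] For each $v$ supported on $S$ there is a vector $q(v)$ with
$\|q(v)\|_2\le2\|v\|_2$ such that
$\ip vh\le\ip{q(v)}{\Phi h}+\rho\|v\|_2N(h)$ for all $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ index $s$ largest entries of $h$, and put $X=\|h_T\|_2$ and
$Y=s^{-1/2}\|h_{T^c}\|_1\le N(h)$. Then $\|h\|_2^2\le X^2+XY$ and
$s^{-1/2}\|h\|_1\le X+Y$. Lemma~\ref{lem:nsp} gives
$X\le\rho Y+\kappa\|\Phi h\|_2$, and (a) follows.

For (b), \eqref{eq:cone} gives $Y\le X+2(E+g)$. Hence
$(1-\rho)X\le2\rho(E+g)+\kappa\|\Phi h\|_2$ and $\|h\|_2\le\sqrt2\,(X+E+g)$.

For (c), Lemma~\ref{lem:nsp} gives
$\ip vh\le\kappa\|v\|_2\|\Phi h\|_2+\rho\|v\|_2N(h)$ for all $h$. The two terms
on the right are support functions of compact convex sets, so $v$ lies in the
sum of these sets. The first set is $\{\Phi^\top q:\|q\|_2\le\kappa\|v\|_2\}$.
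\end{proof}

\subsection{A Tail Bound for Sums of Norms}

We use \cite[Theorem 6.7]{blm}. Let $Z$ be a function of independent variables,
and let $Z^{(i)}$ be its infimum over the $i$th variable. If
$\sum_i(Z-Z^{(i)})^2\le v$ almost surely, then
$\Prob\{Z>\E Z+u\}\le\exp(-u^2/(2v))$ for all $u>0$.

\begin{lemma}\label{lem:tail}
Let $Z_1,\dots,Z_K$ be the Euclidean norms of random vectors whose coordinates
are all independent and bounded in modulus by $M$. Then
$\Prob\{\sum_j(Z_j-\E Z_j)>u\}\le\exp(-u^2/(2KM^2))$.
\end{lemma}

\begin{proof}
Changing a coordinate $X_l$ of the $j$th vector lowers $Z_j$ by at most
$X_l^2/Z_j$, and $\sum_lX_l^4/Z_j^2\le M^2$. So we may take $v=KM^2$.
\end{proof}

\section{Theoretical Results for the Sample Size $L$ and the Number of Estimates $K$}

\subsection{Noisy Recovery by Bagging}

Define
\[
\mathcal D_0=\frac{3(1+\rho)}{2(1-\rho)},\qquad
\mathcal D_1=\frac{3\kappa}{1-\rho},\qquad
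\M(z)=\E\|z[I]\|_2,\qquad
\pi_\tau=\exp\Big(-\frac{K\tau^2}{2\|z\|_\infty^2}\Big).
\]
When $z=0$ we allow $\tau=0$ and set $\pi_\tau=0$. These quantities compare
with those of \eqref{eq:old} as follows.
\begin{itemize}
\item With $\rho'=\sqrt2\delta/(1-\delta)\ge\rho$, the constants of
\eqref{eq:old} are $\mathcal C_0=2\frac{1+\rho'}{1-\rho'}$ and
$\mathcal C_1=\frac{4\sqrt{1+\delta}}{(1-\delta)(1-\rho')}$. For
$\delta<\sqrt2-1$ we get $\mathcal D_i\le\frac34\mathcal C_i$, and hence
$\mathcal D_i+\frac12\le\mathcal C_i$.
\item For every splitting $z=z'+z''$,
$\M(z)\le(L/m)\|z'\|_1+\sqrt{L/m}\,\|z''\|_2$. The choice $z'=0$ gives the
noise term of \eqref{eq:old}.
\item For $\tau^2\le L\|z\|_\infty^2$, the exponent in $\pi_\tau$ is at least
$L/4$ times that of \cite{lct}. Larger $\tau$ is of no interest, since
$\epsilon_j\le\sqrt L\|z\|_\infty$ always.
\end{itemize}

We begin with what can be said under the hypothesis of \cite{lct}. In all
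statements, exactly sparse signals are the case $E=0$.

\begin{theorem}[Bagging: RIP of the bootstrap matrices]\label{th:easy}
Let $\delta<1/\sqrt2$ and $\tau>0$. Outside an event of probability at most
$\pi_\tau$, if $\delta_{2s}(A[I_j])\le\delta$ for all $j$, then
$\|x^B-\xs\|_2\le\mathcal D_0E+\mathcal D_1(\M(z)+\tau)$.
\end{theorem}

Our main result assumes nothing about the bootstrap matrices.

\begin{theorem}[Bagging: RIP of the full matrix]\label{th:main}
Let $\delta_{2s}(B)\le\delta<1/\sqrt2$ and $\eta\in(0,1)$. There is a constant
$C$, depending only on $\delta$, with the following property. Suppose that
\begin{equation}\label{eq:L}
L\ge C\mu s\log(\mu nK/\eta),\qquad\text{and put}\qquad
\omega=\sqrt{\frac{C\mu s\log(2\mu s)\log(2n/s)}{KL}} .
\end{equation}
Then for every $\tau>0$, with probability at least $1-\eta-2\pi_\tau$,
\[
\|x^B-\xs\|_2\le\mathcal D_0E+\mathcal D_1\big(\M(z)+\tau\big)
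+\omega\big(E+\sqrt{L/m}\,\|z\|_2+\tau\big).
\]
\end{theorem}

\begin{corollary}[Trade-off between $L$ and $K$]\label{cor:main}
Let $\delta_{2s}(B)\le\delta<1/\sqrt2$ and
\begin{equation}\label{eq:trade}
L\ge4C\mu s\Big(\log\frac{\mu nK}{\eta}+\frac{\log(2\mu s)\log(2n/s)}{K}\Big).
\end{equation}
Then with probability at least $1-\eta-\pi_\tau$,
\[
\|x^B-\xs\|_2\le(\mathcal D_0+\tfrac12)E
+(\mathcal D_1+\tfrac12)\big(\sqrt{L/m}\,\|z\|_2+\tau\big).
\]
In particular, \eqref{eq:old} holds with this probability if $\delta<\sqrt2-1$.
\end{corollary}

\begin{theorem}[Bagging the Lasso]\label{th:lasso}
Assume the hypotheses of Theorem~\ref{th:main}. Let $\lambda>0$, and replace
\eqref{eq:bp} by
$x_j\in\argmin_x\lambda\|x\|_1+\frac12\|y[I_j]-A[I_j]x\|_2^2$. Then, with
probability at least $1-\eta$,
\[
\|x^B-\xs\|_2\le C'(1+\omega)
\Big(E+\lambda\sqrt s+\frac{\max_j\|z[I_j]\|_2^2}{\lambda\sqrt s}\Big),
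\]
where $C'$ depends only on $\delta$.
\end{theorem}

The proofs use two lemmas about a single bootstrap sample. For
$\alpha\in(0,1)$ let
\[
P_I(h)=(1+\alpha)\|A[I]h\|_2+\alpha N(h),\qquad
\Lambda=\frac{\mu s\log(2\mu s)\log(2n/s)}{L}.
\]
Both lemmas assume $\delta_{2s}(B)<1/\sqrt2$ and $t\ge\log(2\mu n)$.

\begin{lemma}[All directions]\label{lem:all}
There is $C_\alpha$ such that, if $L\ge C_\alpha\mu st$, then with probability
at least $1-\ee^{-t}$,
\[
\|Bh\|_2^2\le P_I(h)^2+C_\alpha\Lambda N(h)^2\qquad\text{for all }h .
\]
\end{lemma}

\begin{lemma}[One direction]\label{lem:one}
There is $C_\alpha'\ge C_\alpha$ such that, if $L\ge C'_\alpha\mu st$ and
$q\in\R^m$ is fixed, then with probability at least $1-2\ee^{-t}$,
\[
\ip q{Bh}\le\|q\|_2\,P_I(h)\qquad\text{for all }h .
\]
\end{lemma}

The loss $\Lambda$ is absent from Lemma~\ref{lem:one}. When we expand the
squared norm of a sum of $K$ errors, only the $K$ diagonal terms need
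Lemma~\ref{lem:all}.

\subsection{Proofs of the Theorems}

Write $h_j=x_j-\xs$ and $\bar h=x^B-\xs$, and let
$\bar\epsilon_1=\frac1K\sum_j\epsilon_j$ and
$\bar\epsilon_2=(\frac1K\sum_j\epsilon_j^2)^{1/2}$. Apply Lemma~\ref{lem:tail}
to the $K$ vectors $z[I_j]$, and then to their concatenation. This gives
\begin{equation}\label{eq:noise}
\Prob\{\bar\epsilon_1>\M(z)+\tau\}\le\pi_\tau,\qquad
\Prob\{\bar\epsilon_2>\sqrt{L/m}\,\|z\|_2+\tau\}\le\pi_\tau .
\end{equation}
Since $\xs$ is feasible in \eqref{eq:bp}, we have $G(h_j)\le0$ and
$\|A[I_j]h_j\|_2\le2\epsilon_j$.

\begin{proof}[Proof of Theorem~\ref{th:easy}]
Lemma~\ref{lem:rec}(b) with $\Phi=A[I_j]$ gives
$\|h_j\|_2\le\mathcal D_0E+\mathcal D_1\epsilon_j$. Average over $j$ and use
\eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor:main}]
Take $\alpha=(1-\rho)/1000$ and $t=\log(5\mu nK/\eta)$. For $C$ large,
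\eqref{eq:L} implies $L\ge C'_\alpha\mu st$. Let $H_j=h_1+\dots+h_j$, with
$H_0=0$.

For each sample $I_j$ we apply Lemma~\ref{lem:all} once and Lemma~\ref{lem:one}
twice. The first direction is $q(v^\star)$, from Lemma~\ref{lem:rec}(c) with
$\Phi=B$. The second is $BH_{j-1}$, which is fixed once we condition on
$I_1,\dots,I_{j-1}$. All these conclusions hold together with probability at
least $1-5K\ee^{-t}\ge1-\eta$. We work on this event and abbreviate
$P_j=P_{I_j}(h_j)$, $N_j=N(h_j)$ and $r_j=\|A[I_j]h_j\|_2$.

\emph{Step 1: the error off the support.}
By \eqref{eq:cone}, Lemma~\ref{lem:rec}(c) and the first direction,
$N_j\le G(h_j)+2E+2P_j+\rho N_j$. Since $2P_j\le4r_j+2\alpha N_j$ and
$2\alpha\le(1-\rho)/2$,
\begin{equation}\label{eq:N}
N_j\le\frac2{1-\rho}\big(G(h_j)+2E+4r_j\big).
\end{equation}
For the estimates \eqref{eq:bp} this yields
$N_j\le\frac{16}{1-\rho}(E+\epsilon_j)$.

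\emph{Step 2: adding the errors.}
The second direction gives $\ip{BH_{j-1}}{Bh_j}\le\|BH_{j-1}\|_2P_j$. Together
with Lemma~\ref{lem:all},
\[
\|BH_j\|_2^2\le\big(\|BH_{j-1}\|_2+P_j\big)^2+C_\alpha\Lambda N_j^2 .
\]
For nonnegative numbers, $(a+b)^2+c^2\le(a+\sqrt{b^2+c^2})^2$. Induction on $j$
therefore gives
$\|BH_j\|_2\le\sum_{i\le j}P_i+(C_\alpha\Lambda\sum_{i\le j}N_i^2)^{1/2}$. Thus
\begin{equation}\label{eq:avg}
\|B\bar h\|_2\le\frac1K\sum_jP_j
+\sqrt{\frac{C_\alpha\Lambda}K}\Big(\frac1K\sum_jN_j^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: using the full matrix.}
Step 1 and \eqref{eq:avg} give
\[
\|B\bar h\|_2\le2.018\,\bar\epsilon_1+0.016\,E
+\frac{16}{1-\rho}\sqrt{\frac{C_\alpha\Lambda}K}\,(E+\bar\epsilon_2).
\]
By convexity, $G(\bar h)\le0$. Apply Lemma~\ref{lem:rec}(b) with $\Phi=B$, and
note that $1.032\sqrt2<3/2$ and $2.018\sqrt2<3$. For $C$ large we obtain
\begin{equation}\label{eq:path}
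\|\bar h\|_2\le\mathcal D_0E+\mathcal D_1\bar\epsilon_1+\omega(E+\bar\epsilon_2).
\end{equation}
The theorem follows from \eqref{eq:noise}. Under \eqref{eq:trade} we have
$\omega\le1/2$. Since $\bar\epsilon_1\le\bar\epsilon_2$, the corollary needs
only the second bound in \eqref{eq:noise}.
\end{proof}

The same proof gives \eqref{eq:path} for any radii
$\epsilon_j\ge\|z[I_j]\|_2$ that depend only on $I_j$. The noise levels
therefore need not be known exactly.

\begin{proof}[Proof of Theorem~\ref{th:lasso}]
Inequalities \eqref{eq:N} and \eqref{eq:avg} used only that $x_j$ is a function
of $I_j$, so they still hold. Put $\lambda'=\lambda\sqrt s$ and
$\epsilon_j=\|z[I_j]\|_2$. Comparing the objective at $x_j$ and at $\xs$ gives
$\frac12r_j^2+\lambda'G(h_j)\le\epsilon_jr_j$. Hence
$G(h_j)\le\epsilon_j^2/(2\lambda')$.

By \eqref{eq:N}, $-G(h_j)\le2E+4r_j$. It follows that
$r_j\le2\epsilon_j+8\lambda'+2\sqrt{\lambda'E}$. So $G(h_j)$, $r_j$, $N_j$ and
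$P_j$ are all bounded above by a constant times
$E+\lambda'+\epsilon_j^2/\lambda'$. Conclude with \eqref{eq:avg}, the convexity
of $G$, and Lemma~\ref{lem:rec}(b).
\end{proof}

\subsection{Proofs of the Lemmas}

Let $a_i$ be the $i$th row of $\sqrt m\,B=\sqrt L\,A$, so that
$\|a_i\|_\infty\le\sqrt\mu$.

Lemma~\ref{lem:all} is a one-sided bound of RIP type, and its method is not
new. It uses level sets as in \cite{hr}, and an entropy potential as in
\cite{kw} and in the entropic descent of \cite{bik}. We give a proof because we
need a general $B$ and a separate treatment of the coordinates in $S$.

\begin{proof}[Proof of Lemma~\ref{lem:all}]
By homogeneity let $\|h\|_1=1$. Draw $L$ independent pairs of indices. From
each pair assign one index at random to $I$ and the other to $I'$, so that $I$
and $I'$ are independent bootstrap samples. Condition on the $2L$ indices. Let
$b_1,\dots,b_{2L}\in[-1,1]^n$ be the corresponding vectors $a_i/\sqrt\mu$, and
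put $f(l)=\ip{b_l}h\in[-1,1]$.

\emph{Step 1: encoding $f$.}
Let $\nu\le1$ be the least positive multiple of $1/n$ with
$\nu\ge\|h_{S^c}\|_1$. We have $h_{S^c}=\nu\,\E_{u\sim p}u$ for a distribution
$p$ on the $2n$ signed basis vectors. To construct $p$, put mass $|h_i|/\nu$ on
the signed basis vector matching $h_i$ for each $i\notin S$, and spread the
remaining mass uniformly. Then $\|p\|_2^2\le\|h\|_2^2/\nu^2+1/(2n)$. By
Jensen's inequality,
\[
\mathrm{KL}(p\,\|\,\mathrm{unif})\le\log\big(1+2n\|h\|_2^2/\nu^2\big)
\le\log(2n/s)+s\|h\|_2^2/\nu^2 .
\]
For $\Theta\in\R^n$ let $\pi_\Theta(u)\propto\exp(\ip\Theta u/\nu)$, and define
a prediction and a potential by
\[
g_\Theta(l)=\ip{b_l}{\Theta_S/s}+\nu\,\E_{u\sim\pi_\Theta}\ip{b_l}u,\qquad
V(\Theta)=\frac s2\|h_S-\Theta_S/s\|_2^2+\nu^2\,\mathrm{KL}(p\,\|\,\pi_\Theta).
\]
Using $\nu^2\le2sN(h)^2+2/n^2$ and $\|h\|_2^2\ge1/n$, we get
\[
V(0)\le\Psi:=6s\big(\|h\|_2^2+N(h)^2\log(2n/s)\big).
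\]
Expand the square and apply Hoeffding's lemma to the normalizing constant of
$\pi_\Theta$. For every real $\gamma$ this gives
\[
V(\Theta+\gamma b_l)\le V(\Theta)-\gamma\big(f(l)-g_\Theta(l)\big)+\gamma^2 .
\]

Start from $\Theta=0$ and run phases $k=1,2,\dots$. In phase $k$, while some
$l$ has $|f(l)-g_\Theta(l)|>2^{-k}$, add $\pm2^{-k-1}b_l$ to $\Theta$, with the
sign of $f(l)-g_\Theta(l)$. Each update lowers $V$ by at least $4^{-k}/4$.
Since $V\ge0$, every phase ends.

Let $w_k\in\mathbb Z^{2L}$ record the signed number of updates at each position
in phase $k$. Let $g_k$ be the prediction at the end of that phase, and let
$g_0=0$. Then $g_k$ is determined by the \emph{code} $(\nu,w_1,\dots,w_k)$, and
\begin{equation}\label{eq:budget}
\|f-g_k\|_\infty\le2^{-k},\qquad\sum_k4^{-k}\|w_k\|_1\le4\Psi .
\end{equation}

\emph{Step 2: level sets.}
Fix $R\ge2$. Let $u_k(l)=g_k(l)^2$ if $k$ is the first index with
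$|g_k(l)|\ge R2^{-k}$, and let $u_k(l)=0$ otherwise. Such a first index exists
exactly when $f(l)\ne0$. At that index $|g_{k-1}(l)|<2R2^{-k}$, so
$|g_k(l)|\le(2R+3)2^{-k}$. Therefore
\begin{equation}\label{eq:level}
0\le u_k\le M_k:=16R^24^{-k},\qquad
(1-\tfrac1R)^2\sum_ku_k\le f^2\le(1+\tfrac1R)^2\sum_ku_k .
\end{equation}

\emph{Step 3: a union bound over codes.}
Fix $\beta\in(0,1/2]$. To each code of length $k$ with $u_k\le M_k$ attach the
number
\[
D_k=\log(1/\beta)\sum_{i\le k}\|w_i\|_1+k(5\beta L+1)+t+\log(2n).
\]
There are $n$ values of $\nu$, and
$\sum_{w\in\mathbb Z^{2L}}\beta^{\|w\|_1}
=(\frac{1+\beta}{1-\beta})^{2L}\le\ee^{5\beta L}$. So the sum of $\ee^{-D_k}$
over all codes of all lengths is at most $\ee^{-t}/2$.

Let $U_k$ and $U_k'$ be the sums of $u_k$ over $I$ and over $I'$. The
difference $U_k'-U_k$ is a Rademacher sum with variance at most
$M_k(U_k+U_k')$, and $U_k+U'_k$ does not depend on the assignment. By
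Hoeffding's inequality, with probability at least $1-\ee^{-t}/2$, all codes
satisfy
\[
U_k'-U_k\le\sqrt{2D_kM_k(U_k+U_k')}\le\frac{U_k+U_k'}R+\frac{RD_kM_k}2 .
\]
Sum over $k$ and use \eqref{eq:budget} and \eqref{eq:level}. On this event,
for all $h$ with $\|h\|_1=1$,
\begin{equation}\label{eq:double}
\sum_{I'}f^2\le\Big(\frac{R+1}{R-1}\Big)^3\sum_If^2
+c_1R^3\big(\Psi\log(1/\beta)+\beta L+t\big).
\end{equation}
Here $c_1$, and $c_2$ below, are absolute constants.

\emph{Step 4: removing $I'$.}
For fixed $h$, the sum $\sum_{I'}f^2$ has mean $F=L\|Bh\|_2^2/\mu$ and variance
at most $F$. With probability at least $1/2$ it is at least
$F-\sqrt{2F}\ge(1-1/R)F-R/2$. We claim that, with probability at least
$1-\ee^{-t}$, all $h$ satisfy
\[
\|Bh\|_2^2\le\Big(\frac{R+1}{R-1}\Big)^4\|A[I]h\|_2^2
+c_2R^3\mu\Big[\frac{s\log(1/\beta)}L\big(\|h\|_2^2+N(h)^2\log\tfrac{2n}s\big)
+\Big(\beta+\frac tL\Big)\|h\|_1^2\Big].
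\]
Indeed, if $I$ violates this, fix a violating $h$ with $\|h\|_1=1$. For $c_2$
large enough, \eqref{eq:double} then fails with conditional probability at
least $1/2$ over $I'$. This proves the claim.

Choose $R$ with $(\frac{R+1}{R-1})^4\le1+\alpha$. Take $\beta=c/(\mu s)$ with
$c=c(\alpha)$ small, and then take $C_\alpha$ large. Note that $\log(1/\beta)$
is at most a constant depending on $\alpha$ times $\log(2\mu s)\le t$. By
Lemma~\ref{lem:rec}(a), the terms containing $\|h\|_2^2$ and $\|h\|_1^2$ add up
to at most $\frac{\alpha^2}4(\|Bh\|_2^2+N(h)^2)$. Rearranging gives
\[
\|Bh\|_2^2\le(1+\alpha)^2\|A[I]h\|_2^2+\alpha^2N(h)^2+C_\alpha\Lambda N(h)^2 .
\qedhere
\]
\end{proof}

The next proof is a golfing scheme \cite{gross,cp}. The direction $q$ is
arbitrary, so we truncate it, as is done in robust mean estimation.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
\emph{Step 1: one batch.}
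Let $p\in\R^m$ with $\|p\|_2\le\sigma$, let $u\ge1$, and let $J$ consist of $b$
fresh uniform indices. Put $T=\sigma\sqrt{b/u}$. Let $\phi_i=\sqrt m\,p_i$ if
this has modulus at most $T$, and let $\phi_i=0$ otherwise. Define
\[
W=\Big(\frac1b\sum_{i\in J}\phi_i^2\Big)^{1/2},\qquad
\xi=B^\top p-\frac1b\sum_{i\in J}\phi_ia_i .
\]
By the Cauchy--Schwarz inequality, for all $h$,
\begin{equation}\label{eq:batch}
\ip p{Bh}\le W\sqrt{L/b}\,\|A[J]h\|_2+\ip\xi h .
\end{equation}
Without truncation $\xi$ would have mean zero. Hence
$|\E\xi_l|\le\sqrt\mu\,\sigma^2/T=\sigma\sqrt{\mu u/b}$ for every coordinate
$l$. The variables $X_i=\phi_ia_{il}/(T\sqrt\mu)$ satisfy $|X_i|\le1$ and
$\E X_i^2\le u/b$. Using $\ee^x\le1+x+x^2$ on $[-1,1]$, we find
\begin{equation}\label{eq:mom}
\E W^2\le\sigma^2,\qquad
\E\xi_l^2\le\frac{(u+1)\mu\sigma^2}b,\qquad
\E\exp\Big(\frac{\sqrt{bu/\mu}}\sigma|\xi_l|\Big)\le2\ee^{2u}.
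\end{equation}

Now let $\|q\|_2=1$, and set
\[
\theta=(\alpha/100)^2,\qquad\ell=\lceil t\rceil,\qquad M=16\ell,\qquad
\Delta=\theta/\ell,\qquad b=\lfloor\theta L/M\rfloor .
\]
Split $I$ into batches $J_1,\dots,J_M$ of size $b$ and a batch $J_0$ of size
$b_0\ge(1-\theta)L$. For $C'_\alpha$ large, $b\ge512\mu s$ and
$b_0\ge36\mu st/\theta^4$.

\emph{Step 2: the large batch.}
Apply Step 1 on $J_0$ with $p=q$, $\sigma=1$ and $u=4t/\theta^2$. By
Lemma~\ref{lem:tail}, $W\le1+\theta$ except with probability $\ee^{-2t}$. By
\eqref{eq:mom}, $\|\xi\|_\infty\le3\sqrt{\mu u/b_0}\le\theta/\sqrt s$ except
with probability $2n\ee^{-u}\le\ee^{-3t}$. Outside these events, $d_0=\xi_S$
satisfies $\|d_0\|_2\le\theta$, and for all $h$,
\begin{equation}\label{eq:first}
\ip q{Bh}\le(1+2\theta)\|A[I]h\|_2+\theta N(h)+\ip{d_0}h .
\end{equation}

\emph{Step 3: removing the residual on $S$.}
For $k=1,\dots,M$ let $v_k=d_{k-1}\min\{1,\Delta/\|d_{k-1}\|_2\}$. Apply Step 1
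on $J_k$ with $p=q(v_k)$, $\sigma=2\|v_k\|_2$ and $u=1$, and call the outputs
$W_k$ and $\xi^k$. \emph{Accept} the batch if $W_k\le2\sigma$ and
$\|\xi^k_S\|_2\le\|v_k\|_2/4$. In that case put $d_k=d_{k-1}-v_k+\xi^k_S$, and
otherwise put $d_k=d_{k-1}$. If $d_{k-1}=0$, accept with $v_k$, $W_k$ and
$\xi^k$ equal to zero.

By \eqref{eq:mom} and Markov's inequality, given the past, a batch is accepted
with probability at least $1-\frac14-128\mu s/b\ge\frac12$. By Hoeffding's
inequality, at least $3\ell$ batches are accepted, except with probability
$\ee^{-3t}$. An acceptance gives
$\|d_k\|_2\le\|d_{k-1}\|_2-\frac34\|v_k\|_2$. The first $2\ell$ acceptances
bring the norm to at most $\Delta$, and each later one divides it by at least
$4$. Hence $\|d_M\|_2\le\theta\ee^{-t}$.

Given the past, \eqref{eq:mom} also yields
$\E\exp(\sqrt s\,|\xi^k_l|/\Delta)\le\ee^3$. So, except with probability
$n\ee^{-3t}\le\ee^{-2t}$,
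\[
\max_l\sum_k|\xi^k_l|\le(3M+3t)\Delta/\sqrt s\le51\theta/\sqrt s .
\]
For an accepted batch, Lemma~\ref{lem:rec}(c) and \eqref{eq:batch} give
\[
\ip{d_{k-1}-d_k}h\le4\Delta\sqrt{L/b}\,\|A[J_k]h\|_2+\Delta N(h)+\ip{\xi^k_{S^c}}h .
\]
We sum over the accepted batches. We have
$\sum_k\|A[J_k]h\|_2\le\sqrt M\|A[I]h\|_2$, and $b\ge\theta L/(2M)$ gives
$4\Delta\sqrt{LM/b}\le91\sqrt\theta$. Also $\|h_S\|_2\le2\|Bh\|_2+N(h)$ by
Lemma~\ref{lem:nsp}. Combining these bounds with \eqref{eq:first},
\[
\ip q{Bh}\le(1+2\theta+91\sqrt\theta)\|A[I]h\|_2+69\theta N(h)
+2\theta\ee^{-t}\|Bh\|_2 .
\]
The failure probability so far is at most $4\ee^{-2t}\le\ee^{-t}$.

Finally, $L\ge C_\alpha\mu st$ implies $C_\alpha\Lambda\le t$. On the event of
Lemma~\ref{lem:all} we therefore have
$\ee^{-t}\|Bh\|_2\le2\|A[I]h\|_2+2N(h)$. The lemma follows, since
$6\theta+91\sqrt\theta\le\alpha$ and $73\theta\le\alpha$.
\end{proof}

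\subsection{Choosing the Parameters}

For $K=1$, the second term of \eqref{eq:trade} has the size needed for the RIP.
This term falls like $1/K$. At $K\asymp\log(2\mu s)$ it is dominated by the
first term, and the bootstrap samples may have size of order
$\mu s\log(\mu n/\eta)$. Further estimates shrink $\omega$ and $\pi_\tau$, at a
cost of only $\log K$ in \eqref{eq:L}.

To compare sampling ratios on one problem, fix $B$ and the normalized noise
$\tilde z=\sqrt{L/m}\,z$. The noise term of \eqref{eq:old} is then
$\|\tilde z\|_2$ for every $L$, so the factor $\sqrt{L/m}$ there is only a
normalization. In Theorem~\ref{th:main}, $\omega$ and $\pi_\tau$ depend on $L$
and $K$ only through $KL$, while
\[
\M(z)=\E\Big(\frac mL\sum_{i\in I}\tilde z_i^2\Big)^{1/2}
\]
is nondecreasing in $L$. The latter follows from Jensen's inequality, because
an average is the mean of its leave-one-out averages.

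At a fixed budget $KL$, our bound is thus best at the smallest $L$ allowed by
\eqref{eq:L}. The gain can be polynomial: if only $k$ measurements are
corrupted, then $\M(z)\le\sqrt{kL/m}\,\|\tilde z\|_2$. This compares guarantees.
It does not assert that Bagging beats a well-tuned Lasso on the full data.

\section{A Matching Example}

Let $n=2^d$, let $s$ be a power of two with $4\le s\le n/2$, let $\mu\ge2$ be an
integer, and let $m=\mu n$. Index the columns of $B$ by $w\in\F_2^d$. The matrix
has $n-1$ \emph{Walsh rows} $((-1)^{\xi\cdot w}/\sqrt n)_w$, one for each
$\xi\ne0$. It also has $m-n+1$ \emph{flat rows}, all of whose entries equal
$(n(m-n+1))^{-1/2}$. Then $B^\top B=\mathrm{Id}$ and the coherence is $\mu$. We
take $z=0$.

\begin{theorem}[Necessity of the trade-off]\label{th:lower}
Let $\eta\le1/25$ and $\Gamma\ge1$. Suppose that for this matrix every $\xs$
satisfies $\Prob\{\|x^B-\xs\|_2\le\Gamma E\}\ge1-\eta$. Then, with an absolute
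constant $c>0$:
\begin{enumerate}
\item[(a)] for every tie-breaking rule, $L\ge c\mu s\log(nK/\eta)$;
\item[(b)] if ties are broken in favor of a sparsest minimizer,
$KL\ge c\,\Gamma^{-2}\mu s\log s\,\log(n/s)$.
\end{enumerate}
\end{theorem}

For $\mu\le s$, part (a) matches the condition on $L$ in \eqref{eq:L}, and part
(b) matches the order of $\omega$ when $\omega\ge1$. Together they match
\eqref{eq:trade}. Part (a) adapts the Dirac comb argument of \cite{crt}. Part
(b) uses the following variant of the second moment argument of \cite{blasiok}.

\begin{lemma}\label{lem:walsh}
Let $k=2^p$ with $1\le p<d$, let $r=d-p$, and let $2\le L\le\mu kpr/104$. With
probability at least $1/12$, the sample $I$ contains a flat row, and some
$r$-dimensional subspace $W\subset\F_2^d$ contains no index of a sampled Walsh
row.
\end{lemma}

\begin{proof}
Write $\xi=(\xi',\xi'')\in\F_2^r\times\F_2^p$. For a $p\times r$ binary matrix
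$Q$ let $W_Q=\{\xi:\xi''=Q\xi'\}$. A nonzero $\xi$ with $\xi'=0$ lies in no
$W_Q$. Let $L'$ count the sampled Walsh rows with $\xi'\ne0$, so
$\E L'\le L/\mu$. With probability at least $1/2$, a flat row is sampled and
$L'\le4L/\mu\le kpr/26$. Condition on the types of the draws within this event.
The $L'$ indices are then independent and uniform on $\{\xi'\ne0\}$.

Let $X$ count the matrices $Q$ for which $W_Q$ avoids all these indices. One
index lies in $W_Q$ with probability $1/k$. If $Q-Q'$ has rank $i$, it lies in
$W_Q\cap W_{Q'}$ with probability $\varrho_i/k$, where
$\varrho_i=(2^{r-i}-1)/(2^r-1)\le2^{-i}$. The probability that both subspaces
avoid the indices, divided by the product of the two separate probabilities, is
\[
\Big(1+\frac{(\varrho_i-1/k)/k}{(1-1/k)^2}\Big)^{L'}\le\exp(4L'2^{-i}/k).
\]
For $i=\min(p,r)$ this ratio is at most $1$, because then $\varrho_i\le1/k$. For
smaller $i$,
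\[
(p-i)(r-i)\ge\frac{pr}{(i+1)^2}\ge\tfrac49\,pr\,2^{-i},
\]
so the ratio is at most $2^{(p-i)(r-i)/2}$.

There are at most $4\cdot2^{i(p-i)}$ column spaces of dimension $i$, and at most
$2^{ir}$ matrices with each. So the fraction of matrices of rank $i$ is at most
$4\cdot2^{-(p-i)(r-i)}$. Therefore
$\E X^2/(\E X)^2\le1+4\sum_{j\ge1}2^{-j^2/2}<6$, and $\Prob\{X>0\}\ge1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) For $s$-sparse $\xs$, the hypothesis says that $x^B=\xs$ with probability at
least $1-\eta$. Since $\|x_j\|_1\le\|\xs\|_1$, this equality forces every $x_j$
to have $\ell_1$ norm $\|\xs\|_1$ and support inside that of $\xs$. Fix a
subspace $V$ with $s$ elements.

First take $\xs=\one_V-2\cdot\one_{\{0\}}$. Let $\chi$ be one of the $s-1$
nontrivial characters of $V$, extended by zero. It is orthogonal to all rows
except a class of $n/s$ Walsh rows, and these classes are disjoint. If a sample
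misses the class, then $\xs+\chi/2$ is feasible and has $\ell_1$ norm $s-1$, so
recovery fails. Let $X$ count the pairs of a sample and a class that it misses.
The indicators have nonpositive covariances, so
$\eta\ge\Prob\{X>0\}\ge\E X/(1+\E X)$. Also
$\E X\ge(s-1)K\exp(-2L/(\mu s))$. Hence $L\ge\frac14\mu s\log(sK/\eta)$.

Next let $\xs$ be the indicator of a uniformly random coset of $V$. If
$x^B=\xs$, then the support of $x_1$ identifies the coset. Only the Walsh rows
indexed by $V^\perp$ distinguish cosets, and each reveals one sign. If $I_1$
contains $Y$ such rows, the conditional probability of success is at most
$2^Ys/n$. Since $\E Y\le L/(\mu s)$,
\[
1-\eta\le\frac12+\Prob\{Y\ge\log_2(n/s)\}\le\frac12+\frac L{\mu s\log_2(n/s)} .
\]
The two lower bounds on $L$ together prove (a).

(b) If $200K\Gamma^2\ge\sqrt s$, then $\log s/(K\Gamma^2)$ is bounded and (b)
follows from (a). Otherwise let $k$ be the largest power of two not exceeding
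$s/(100K\Gamma^2)$. Then $k>s/(200K\Gamma^2)>\sqrt s$. It suffices to show that
$L>\mu k\log_2k\,\log_2(n/k)/104$. Suppose not. We know $L\ge2$ from the proof
of (a).

Take $\xs=\one/n$, for which $E\le s^{-1/2}$ and every Walsh measurement is
zero. If a sample has no flat row, its estimate is $0$. If it has one, the
minimizers are exactly the feasible probability vectors. All estimates are thus
nonnegative, and $\|x^B\|_2^2\ge K^{-2}\sum_j\|x_j\|_2^2$.

On the event of Lemma~\ref{lem:walsh}, the vector $\one_{W^\perp}/k$ is a
minimizer with $k$ nonzero entries. A sparsest minimizer then has
$\|x_j\|_2^2\ge1/k$. The fraction of samples with this property has mean at
least $1/12$. So it is at least $1/24$ with probability at least $1/24>\eta$.
In that case
\[
\|x^B-\xs\|_2\ge(24Kk)^{-1/2}-n^{-1/2}>(2\Gamma-1)s^{-1/2}\ge\Gamma E,
\]
which contradicts the hypothesis.
\end{proof}

The example also separates Corollary~\ref{cor:main} from every result that
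assumes the RIP of the bootstrap matrices. Take $\mu=2$, $n=s^2$, $\eta=1/n$ and
$K=\lceil\log s\rceil$. Then \eqref{eq:trade} holds with $L$ of order $s\log s$.
For large $s$, Lemma~\ref{lem:walsh} applies with $k=s$. On its event, the
difference of the indicators of two cosets of $W^\perp$ is a $2s$-sparse null
vector of $A[I]$. The hypothesis of \cite{lct} thus holds with probability at
most $(11/12)^K\to0$, while its conclusion holds with probability tending to
one.

\section{Conclusion}

For a sensing matrix with bounded entries, Bagging does not need its bootstrap
matrices to be restricted isometries. Each sample needs only the RIPless size,
and only the total budget $KL$ needs the size associated with the RIP. Both
requirements are sharp for $2\le\mu\le s$. At a fixed budget, the error bound
favors many small samples.

Two limitations remain. The lower bound on $KL$ uses the choice of a sparsest
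minimizer, and we do not know whether it persists when minimizers are unique.
For matrices of large coherence, Theorem~\ref{th:easy} may apply at a smaller
$L$ than Theorem~\ref{th:main}.

\end{document}
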